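# A Four-Thirds Law for Machine-Learned Instruments in Discrete Models

Claude

*Autonomous unpublished manuscript*

Machine-learned instrumental variable (MLIV) estimators are efficient when the optimal instrument can be learned in mean square from the sample at hand. We determine, up to a logarithmic factor, how far any valid method can relax this requirement. We consider conditional moment restrictions in which the model variables take a bounded number of values, the exogenous data take any finite number of values, and the residual is bounded with conditional variance bounded away from zero. Call a test honest if it keeps its level for every distribution of the exogenous data. We show that the local power of any honest test on $n$ observations is matched, up to any fixed $\varepsilon$, by one instrument trained on $O_\varepsilon(n^{4/3}\log n)$ observations. The learner may use the test, the two parameter values being compared, and the true distribution of the exogenous data. The exponent cannot be lowered. For any $n\le M=o(n^{4/3})$, we give a linear IV design in which an honest test attains the efficiency bound, while instruments trained on $o(M)$ observations have vanishing average efficiency.

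*Key words*: Machine Learning, Causal Inference, Optimal Instruments, Lower Bounds

## 1. Introduction

The precision of an instrumental variable (IV) study depends on how the exogenous data are turned into instruments. Under a conditional moment restriction every function of these data is valid, and the best one attains the efficiency bound of Chamberlain (1987). That function is unknown and may be very complicated.

Singh, Hosanagar and Gandhi (2020) propose to learn it. Their MLIV algorithm trains an instrument on part of the sample by minimizing the variance of the resulting estimator, and applies it to the rest. Their efficiency theorem needs the trained instrument to converge in mean square to the optimal one (their Assumption 2). In their simulations this works even for a rapidly oscillating first stage.

Suppose now that the first stage is too complicated to learn. Is efficiency lost, or would a method that does not predict the instrument still attain it? Some validity requirement is needed to make this a question, since least squares is efficient whenever the regressor happens to be exogenous. We require that a test keep its level under the moment restriction, whatever the first stage and whatever the distribution of the exogenous data.

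In this paper we answer the question for models whose variables take a bounded number of values, with bounded and nondegenerate residuals. The exogenous data may take arbitrarily many values. We assume no smoothness, sparsity or overlap.

Our first result is a lower bound for all methods (Theorem 1). Every honest test on $n$ observations is nearly matched, at every local alternative with a given distribution of the exogenous data, by an instrument trained on $O(n^{4/3}\log n)$ observations. The training rule optimizes a form of the MLIV variance criterion over a finite dictionary. In particular, honest efficient inference is impossible unless the optimal instrument can be learned in mean square from a sample of about this size.

Our second result shows that the extra observations are needed (Theorem 2). In a linear design with $o(n^{4/3})$ instrument categories, a test can check that an observed variable is a function of the category and then use it as the instrument. It attains the efficiency bound even when almost all categories never appear in the sample. With many more than $n$ categories, every instrument that MLIV could train has vanishing average efficiency.

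The exponent has a simple source in that design. With $M$ categories, a false null can be disguised by about $\sqrt n$ contaminated observations. They must be spread over about $n$ categories, or they will repeat. Ordinary observations must avoid those categories, or they will contradict the contaminated ones. Emptying a fraction $n/M$ of the categories goes unnoticed when $n\cdot n/M\ll\sqrt M$, that is, when $M\gg n^{4/3}$. The main work of the paper is to carry out this disguise for an arbitrary family of first stages.

## 2. Related Literature

Most work on learned instruments gives sufficient conditions for efficiency. Belloni et al. (2012) use sparsity, and Wiemann (2023) treats categorical instruments. Singh et al. (2020) and Chen, Chen and Lewis (2020) use mean square consistency with the sample splitting of Chernozhukov et al. (2018). Mikusheva and Sun (2022) give an impossibility result for linear models with many weak instruments.

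The closest converse is due to Klaassen (1987). He shows that a locally asymptotically linear estimator yields a consistent estimator of its influence function; see also Schick (1986) and Klaassen and van Zwet (1985). His theorem concerns a fixed model and does not relate the two sample sizes. In learning theory, Vadhan (2017) and Kothari and Livni (2018) turn a test against purely random labels into a learner. The latter reduction is computationally efficient and cubes the sample size. We know of no earlier result that identifies the exponent for conditional moment restrictions.

That inference can precede prediction is known from Kong and Valiant (2018) and Lee and Barber (2021). Our example uses collision counts, as they do in part, together with uniformity testing (Goldreich and Ron 2000, Paninski 2008).

Several proof devices are borrowed. Lemma 1 is an energy increment argument in the style of Tao (2006), related to the pinning lemma of Montanari (2008). Lemma 2 uses the Hellinger martingale (Vovk 1987) and the decomposition of Hoeffding (1948). The idea that a slowly changing event has small witnesses comes from Friedgut (1999). Lemma 3 uses the entropy method and Herbst's argument (Boucheron et al. 2013).

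## 3. Honest Inference and Learned Instruments

An observation is $w=(x,z)$. The model variables $x$ take $q\ge2$ values, and the exogenous data $z$ lie in a finite set $\mathcal Z$ of any size. The model is $\mathbb E[\xi(w;\theta)\mid z]=0$, with a scalar residual $\xi$ that may be nonlinear in a vector $\theta$. We test $\theta_0$ against a local alternative $\theta_1$, and write
$$\delta=n^{-1/2},\qquad u=\xi(w;\theta_0),\qquad e=\xi(w;\theta_1),\qquad d=(u-e)/\delta .$$

ASSUMPTION 1. *$|e|\le B$ and $|d|\le B$.*

Fix $b>0$ and $\alpha\in(0,1)$. For a law $\mu$ on $\mathcal Z$, the alternatives and the null are
$$\mathcal M(\mu)=\{P:\ z\sim\mu,\ \mathbb E_P[e|z]=0,\ \mathbb E_P[e^2|z]\ge b\},$$
$$\mathcal N=\{Q:\ \mathbb E_Q[u|z]=0,\ \mathbb E_Q[u^2|z]\ge b/8\}.$$
The null leaves the law of $z$ free. A test $\varphi$ on $n$ i.i.d. observations is **honest** if $\mathbb E_Q\varphi\le\alpha$ for all $Q\in\mathcal N$. Any confidence set with uniform coverage gives such a test. A test with uniform asymptotic level $\alpha$ becomes honest after multiplication by a factor tending to one.

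Constants $C$ depend only on $(q,b,B,\alpha)$. We write $H^2(P,Q)=\sum_w(\sqrt{P(w)}-\sqrt{Q(w)})^2$, which is at most $\mathrm{KL}(P\|Q)$.

### 3.1. Learning Criterion

For an instrument $h(z)$ define
$$J_P(h)=2\,\mathbb E_P[hd]-\mathbb E_P[h^2e^2].$$
Its maximum over multiples of $h$ is $\mathbb E_P[hd]^2/\mathbb E_P[h^2e^2]$. In a linear model $\xi=y-\theta s$ with $\theta_1=\theta_0+\vartheta\delta$, this equals $\vartheta^2/V_P(h)$, where $V_P(h)$ is the sandwich variance that MLIV minimizes. The optimal instrument is $h_P^*=\mathbb E_P[d|z]/\mathbb E_P[e^2|z]$, and
$$J_P(h_P^*)-J_P(h)=\mathbb E_P[(h-h_P^*)^2e^2]\ge b\,\|h-h_P^*\|_{L^2(\mu)}^2. \tag{1}$$

Let $c_\alpha=\Phi^{-1}(1-\alpha)$ and
$$U_P(h)=\Phi\Big(\sqrt{J_P(h)_+}-c_\alpha\Big).$$
When $J_P(h)>0$, the one-sided Anderson–Rubin test with instrument $h$ has limiting power at least $U_P(h)$. The efficiency bound corresponds to the power $U_P^*=U_P(h_P^*)$.

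### 3.2. The Least Favorable Null Recipe

Fix a small $\gamma>0$. "Large $n$" means $n\ge n_0(\gamma,q,b,B,\alpha)$. Put
$$\kappa=\gamma n^{-4/3},\quad L=\lceil n/\gamma\rceil,\quad T=\lceil2^{14}q\gamma^{-3}n^{4/3}\log n\rceil,\quad \tau=8B^2\delta/b,\quad r=3T\log q .$$
Let $\Pi$ be a prior with finite support in $\mathcal M(\mu)$, and let $p=\mathbb E_\Pi P\in\mathcal M(\mu)$. Define
$$h_P^\circ=\frac{\mathbb E_P[d|z]}{\mathbb E_P[eu|z]},\qquad \tilde h=h_p^\circ .$$
Both are bounded by $2B/b$ for large $n$. We draw $P\sim\Pi$ and deform it into a null law.

1. **Tilt.** For $0\le t\le1$ let
$$P_t(x|z)=P(x|z)\big[1-\delta e\{(1-t)\tilde h+th_P^\circ\}\big].$$
The tilt in $P_0$ is a known function of the data, and $\mathbb E_{P_1}[u|z]=0$.

2. **Witnesses.** Lemma 2 supplies a set $\mathcal Z_P$ of good points and a sparse graph. It joins $z'$ to $z$ when one observation at $z'$ could discredit a false observation at $z$.

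3. **Pool.** Lemma 3 supplies random points $v=(v_1,\dots,v_L)$ and a law $\mu_v$ that avoids their witnesses. Let $P_{t,v}$ be the law with marginal $\mu_v$ and conditional law $P_t$.

4. **Plant.** Let
$$R^*(x|z)=\mathbb E_\Pi\big[P(x|z)\{1+(\delta/\tau)\,e\,(h_P^\circ-\tilde h)\}\big].$$
Condition $R^*(\cdot|z)$ on $\{x:p(x|z)\ge\gamma\}$. Then multiply it by $1-\bar u(u-\bar u)/\varsigma^2$, where $\bar u$ and $\varsigma^2$ are the mean and variance of $u$ after conditioning. Call the result $R$. Set
$$\nu(x,z)=\frac1L\sum_{l}\mathbf 1\{v_l=z\in\mathcal Z_P\}R(x|z),\qquad Q_t=(1-t\tau|\nu|)P_{t,v}+t\tau\nu, \tag{2}$$
where $|\nu|\le1$ is the total mass of $\nu$.

### 3.3. The Lower Bound

Let $\Gamma_P(x,z)=\big(P(x|z),\,h_P^\circ(z)P(x|z)\big)$, with norm $\|\Gamma\|^2=\sum_{x,z}\mu(z)|\Gamma(x,z)|^2$. Call $\Pi$ **stable** if every finite-valued $Y$ with mutual information $I(P;Y)\le r$ satisfies
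$$\mathbb E\|\mathbb E[\Gamma_P|Y]-\mathbb E\Gamma_P\|^2\le\gamma^4 .$$

LEMMA 1. *For every $\Pi$ there is a finite-valued $O$ with $I(P;O)\le Cr/\gamma^4$ such that the posterior given $O$ is stable with probability at least $1-\gamma$.*

For a collection $S$ of observations, let $p_S$ be the posterior mean of $P$ when $S$ is treated as an i.i.d. sample from $P$. Let $V$ be uniform on $\{T+1,\dots,2T\}$. A **sparse graph** is a 0–1 matrix $A(z',z)$ with $\sum_z\mu(z)A(z',z)\le\kappa$ for all $z'$ and $\sum_{z'}\mu(z')A(z',z)\le\kappa$ for all $z$. If $A(z',z)=1$, we say that $z'$ is a witness of $z$.

LEMMA 2. *Let $\Pi$ be stable and $n$ large. For each $P$ in its support there are a set $\mathcal Z_P$ and a sparse graph $A_P$ with the following properties.*

*(a) $\mathbb E\,\mu(\mathcal Z\setminus\mathcal Z_P)\le C\gamma$.*

*(b) Let $D$ consist of $2n$ draws from $P$, and $S$ of $V$ further draws. Call $w=(x,z)$ exposed if $z\in\mathcal Z_P$, $p(x|z)\ge\gamma$, $D$ contains no witness of $z$, and $\mathbb E[p_{D+S}(w)\mid P,D]<p(w)/2$. Then*
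$$\mathbb E\sum_wp(w)\mathbf 1\{w\text{ exposed}\}\le Cn^{-2/3}.$$

Thus a false observation is rarely discredited except by a single witness. The probability $n^{-2/3}$ is small enough to plant $\sqrt n$ of them. The next lemma removes the witnesses without leaving a visible trace.

LEMMA 3. *For a sparse graph and large $n$, there are a random $v\in\mathcal Z^L$ and laws $\mu_v$ with the following properties. Let $z_1',\dots,z_{2n}'$ be i.i.d. from $\mu_v$ given $v$.*

*(a) $\mu_v\le(1+4L\kappa)\mu$, and $\mu_v(z')\ge\mu(z')/2$ if $z'$ is a witness of no $v_l$.*

*(b) Given the $z_i'$, the $v_l$ are i.i.d. from $\mu$ conditioned on having no witness among the $z_i'$.*

*(c) The density $\Lambda$ of $(z_i')$ with respect to $\mu^{2n}$ satisfies $\mathbb E_{\mu^{2n}}[\Lambda\log\Lambda]\le C\gamma$ and $\mathbb E_{\mu^{2n}}\Lambda^5\le e^{C\gamma}$.*

To compare mixtures along the path $Q_t$, it is enough to study the prediction of one new observation.

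LEMMA 4. *Let $(Q_t)_{0\le t\le1}$ be a random path of laws on a finite set, with finitely many realizations. Suppose it is polynomial in $t$ and its support does not depend on $t\in(0,1)$. For each $t$, let $\mathcal F$ be a finite $\sigma$-field that determines $2n$ conditionally i.i.d. draws from $Q_t$. Then*
$$\|\mathbb EQ_1^n-\mathbb EQ_0^n\|_1\le\int_0^1\sqrt{6n\mathcal R_t}\,dt,\qquad \mathcal R_t=\mathbb E\sum_w\frac{\mathbb E[\dot Q_t(w)|\mathcal F]^2}{\mathbb E[Q_t(w)|\mathcal F]} .$$

These lemmas show that the recipe works.

LEMMA 5. *If $\Pi$ is stable, $\gamma$ is small and $n$ is large, then $Q_1\in\mathcal N$ and $\|\mathbb EQ_1^n-\mathbb EP_0^n\|_1\le C\sqrt\gamma$. Here $P_0$ is given the marginal $\mu$.*

LEMMA 6. *Under the same conditions, every honest $\varphi$ satisfies $\mathbb E_\Pi\mathbb E_P\varphi\le\mathbb E_\Pi U_P(\tilde h)+C\sqrt\gamma$.*

THEOREM 1. *Let Assumption 1 hold. For each $\varepsilon>0$ there are $C_\varepsilon$ and $n_\varepsilon$, depending only on $(\varepsilon,q,b,B,\alpha)$, with the following property. Let $n\ge n_\varepsilon$, let $\mathcal Z$ and $\mu$ be arbitrary, and let $\varphi$ be honest. There is a random dictionary $\mathcal H$ of instruments, whose law does not depend on $P$, with $\log|\mathcal H|\le C_\varepsilon n^{4/3}\log n$. If $\hat h$ maximizes the sample analog of $J_P$ over $\mathcal H$ on $N\ge C_\varepsilon n^{4/3}\log n$ observations from $P$, then for every $P\in\mathcal M(\mu)$,*
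$$\mathbb E_P\varphi\le\mathbb E\,U_P(\hat h)+\varepsilon, \tag{3}$$
$$\mathbb E\|\hat h-h_P^*\|_{L^2(\mu)}^2\le C\,(U_P^*-\mathbb E_P\varphi+\varepsilon). \tag{4}$$

All proofs are in the Appendix. Letting $\varepsilon$ tend to zero slowly in (4) gives a converse to the MLIV efficiency theorem.

COROLLARY 1. *Fix $(q,b,B,\alpha)$. Suppose that honest tests satisfy $\sup_{P\in\mathcal P_n}(U_P^*-\mathbb E_P\varphi_n)\le o(1)$ on classes $\mathcal P_n\subset\mathcal M(\mu_n)$. If $N_n/(n^{4/3}\log n)\to\infty$, there are learners using $N_n$ observations with $\sup_{P\in\mathcal P_n}\mathbb E\|\hat h-h_P^*\|^2_{L^2(\mu_n)}\to0$.*

## 4. Linear IV and Efficiency without Learning

Let $z$ be uniform on $\{1,\dots,M\}$ and let $\zeta=\pm1$ be an independent fair sign. Take $\theta_0=0$ and $\theta_1=\vartheta/\sqrt n$ with $\vartheta>0$ fixed. For $\beta\in\{\pm1\}^M$, the law $P_\beta$ of the treatment $s$ and the outcome $y\in\{\pm1\}$ is given by
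$$s=\beta_z+\zeta/2,\qquad \mathbb E[y\mid z,\zeta]=\theta_1s+\zeta/2 .$$
The residual is $\xi=y-\theta s$, and $q=8$. The treatment is endogenous, since $\mathrm{Cov}(s,e)=1/4$. The variance $\sigma_n^2=\mathbb E[e^2|z]=1-\theta_1/2-5\theta_1^2/4$ tends to one. Hence $h^*(z)=\vartheta\beta_z/\sigma_n^2$ and $U^*_{P_\beta}\to\Phi(\vartheta-c_\alpha)$.

THEOREM 2. *Let $n\le M=o(n^{4/3})$.*

*(a) There are honest tests with $\min_\beta\mathbb E_{P_\beta}\varphi_n\to\Phi(\vartheta-c_\alpha)$.*

*(b) Let $\beta$ be uniformly distributed. Every instrument $\hat h$ computed from $N$ observations satisfies*
$$\mathbb E\,\frac{V_{P_\beta}(h^*)}{V_{P_\beta}(\hat h)}\le\frac{N+1}{M},\qquad \mathbb E\|\hat h-h^*\|^2_{L^2(\mu)}\ge\Big(1-\frac NM\Big)\|h^*\|^2_{L^2(\mu)} .$$

*(c) If the level is required only when $z$ is uniform, (a) holds for $n\le M=o(n^{3/2})$.*

The test uses $\operatorname{sgn}s_i$ as the instrument. It first checks that no category shows both signs and that the categories look equally likely. Parts (a) and (b) show that Theorem 1 is false with $N=o(n^{4/3})$. Part (c) shows that its proof must change the law of $z$, as the recipe does.

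## 5. Discussion and Conclusions

In discrete models, learning the optimal instrument from the sample at hand is not necessary for honest efficient inference. Learning it from about $n^{4/3}\log n$ observations is necessary, and the exponent is exact. Any lower bound for learning the instrument at that sample size therefore limits every honest procedure.

The results have limits. A factor $\log n$ separates the two theorems. We do not claim that learnability from $n^{4/3}$ observations is sufficient in general, and we prove nothing for continuous model variables. The dictionary depends on $\varphi$, $\mu$, $\theta_0$ and $\theta_1$, is obtained by a minimax argument, and has very large constants. It establishes a bound and is not a practical algorithm.

## References

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80:2369–2429.

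Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34:305–334.

Chen, J., Chen, D. L., and Lewis, G. (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Friedgut, E. (1999). Sharp thresholds of graph properties, and the k-SAT problem. With an appendix by J. Bourgain. *Journal of the AMS*, 12:1017–1054.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. ECCC TR00-020.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38:1672–1689.

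Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics*, 15:1548–1562.

Klaassen, C. A. J. and van Zwet, W. R. (1985). On estimating a parameter and its score function. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, volume II.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kothari, P. K. and Livni, R. (2018). Agnostic learning by refuting. *ITCS*. arXiv:1709.03871.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: Discrete, continuous, and in between. arXiv:2105.14075.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies*, 89:2663–2686.

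Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54:4750–4755.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14:1139–1151.

Singh, A., Hosanagar, K., and Gandhi, A. (2020). Machine learning instrument variables for causal inference. Working paper, University of Pennsylvania.

Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1:8–28.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Vovk, V. (1987). On a randomness criterion. *Soviet Mathematics Doklady*, 35:656–660.

Wiemann, T. (2023). Optimal categorical instrumental variables. arXiv:2311.17021.

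## Appendices

## A. Technical Details

### Proof of Lemma 1

Start with a constant $O_0$. If the posterior given $O_k$ is unstable, append a variable $Y$ that shows this. Otherwise append a constant.

Let $a_k$ be the probability of instability at step $k$. The step raises $\mathbb E\|\mathbb E[\Gamma_P|O_k]\|^2$ by at least $\gamma^4a_k$, and raises $I(P;O_k)$ by at most $ra_k$. The first quantity is at most $C$, so $\sum_ka_k\le C/\gamma^4$. Stop at a step with $a_k\le\gamma$. ■

### Proof of Lemma 2

Let $S_j$ denote the first $j$ of a sequence of draws from $P$.

**Step 1: one observation has limited total influence.** For $w'=(x',z')$ with $P(w')>0$, put
$$H_j^2=H^2(p_{S_j+w'},p_{S_j}),\qquad \mathcal I(P,w')=\mathbb E\Big[\sum_{j=0}^{3T}H_j^2\,\Big|\,P\Big].$$
Draw $P$ from the posterior given $w'$. The predictive law of the next draw $W_{j+1}$ is then $p_{S_j+w'}$, so
$$\prod_{j=0}^{3T}\frac{\{p_{S_j}(W_{j+1})/p_{S_j+w'}(W_{j+1})\}^{1/2}}{1-H_j^2/2}$$
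has mean one. By Bayes' rule, the product of the ratios in braces equals $p(x'|z')/p_{S_{3T+1}}(x'|z')$, which is at least $p(x'|z')$. Hence
$$\mathbb E\Big[\exp\Big(\tfrac12\sum_jH_j^2\Big)\,\Big|\,w'\Big]\le p(x'|z')^{-1/2}.$$
Apply Jensen's inequality given $P$, and average over $w'\sim p$. This gives $\mathbb Ee^{\mathcal I/2}\le\sqrt q$ for $P\sim\Pi$ and $w'\sim P$.

Call $w'$ *regular* for $P$ if $P(w')>0$ and $\mathcal I(P,w')\le4\log n$. By Markov's inequality, $D$ contains an irregular observation with probability at most $2\sqrt q/n$.

**Step 2: the graph.** For $w$ with $p(w)>0$ let
$$g_w(S)=\Big(1-\frac{p_S(w)}{p(w)}\Big)_+,\qquad \lambda_w(w')=\mathbb E\big[g_w(S_{2n+V-1}+w')-g_w(S_{2n+V-1})\mid P\big].$$
For $a,a'\ge0$ we have $(a\wedge p-a'\wedge p)^2/p\le4(\sqrt a-\sqrt{a'})^2$. So for regular $w'$,
$$\sum_wp(w)\lambda_w(w')^2\le\frac{4\,\mathcal I(P,w')}T\le\frac{16\log n}T .$$

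Set $A^0(z',z)=1$ if $\lambda_{(x,z)}(x',z')>1/32$ for some regular $(x',z')$ and some $x$ with $p(x|z)\ge\gamma$. For every $z'$,
$$\sum_z\mu(z)A^0(z',z)\le\frac{2^{14}q\log n}{\gamma T}\le\gamma\kappa .$$
Let $\mathcal Z_P$ consist of the $z$ that satisfy two conditions:

- $\sum_{z'}\mu(z')A^0(z',z)\le\kappa$;
- $\mathbb E[g_{(x,z)}(S_{2n+V})\mid P]\le1/4$ whenever $p(x|z)\ge\gamma$.

Then $A_P(z',z)=A^0(z',z)\mathbf 1\{z\in\mathcal Z_P\}$ is sparse.

The first condition fails on a set of measure at most $\gamma$. The second fails on a set of expected measure at most $4\gamma^{-1}\mathbb E\|p_{S_{2n+V}}-p\|_1$. All laws in the prior share the marginal $\mu$, so $I(P;S_{2n+V})\le3T\log q=r$. Stability bounds the last expression by $C\gamma$. This proves (a).

**Step 3: exposure needs a witness.** Fix $P$, $z\in\mathcal Z_P$, and $x$ with $p(x|z)\ge\gamma$. Let $F(D)=\mathbb E[g_w(D+S)\mid P,D]$. Since $p_{D+S}(w)\ge p(w)\{1-g_w(D+S)\}$, exposure implies $F>1/2$.

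Given $V$, the function $g_w$ is a symmetric function of $2n+V$ i.i.d. variables with values in $[0,1]$. Conditioning on $2n$ of them keeps a fraction $\binom{2n}j/\binom{2n+V}j\le(2n/T)^j$ of the variance at level $j$ of its Hoeffding decomposition. Averaging over $V$ gives
$$F=\mathbb EF+\sum_{w'\in D}\ell(w')+F_2,\qquad \mathbb E\ell=0,\quad \mathbb E\ell^2\le\frac1T,\quad \mathbb EF_2^2\le\Big(\frac{2n}T\Big)^2,$$
with $\mathbb EF\le1/4$. Moreover,
$$\ell(w')=\lambda_w(w')-\mathbb E[g_w(S_{2n+V})-g_w(S_{2n+V-1})].$$
The last expectation telescopes, so it is at most $1/T$ in absolute value.

Suppose $D$ is regular and contains no witness of $z$. Then $\ell(w')\le1/16$ throughout $D$. Exposure therefore forces $F_2>1/8$ or $\sum_{w'\in D}\ell'(w')>1/8$, where $\ell'=\min(\ell,1/16)$.

The first event has probability at most $C(n/T)^2$ by Chebyshev's inequality. For the second, take $a$ with $e^{a/16}=T/n$. The function $(e^y-1-y)/y^2$ is increasing, so
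$$\mathbb Ee^{a\ell'}\le1+256\,e^{a/16}\,\mathbb E\ell^2\le1+256/n .$$
Chernoff's bound gives probability at most $Ce^{-a/8}=C(n/T)^2$. Since $T\ge n^{4/3}$, part (b) follows from this and Step 1. ■

### Proof of Lemma 3

Write $m=2n$ and assume $40L\kappa\le1$. Define
$$\omega(z',z)=\frac{1-A(z',z)}{1-\sum_{z''}\mu(z'')A(z',z'')},$$
so that $\sum_z\mu(z)\omega(z',z)=1$ and $|\omega-1|\le A+2\kappa$.

For an integer $j\le5L$ and $v\in\mathcal Z^j$, let
$$f_v(z')=\prod_{l\le j}\omega(z',v_l),\qquad Z_v=\sum_{z'}\mu(z')f_v(z'),\qquad \mu_v=\mu f_v/Z_v .$$
Draw $v$ with probability proportional to $\mu^j(v)Z_v^m$. The lemma uses $j=L$.

We have $f_v\le(1-j\kappa)^{-1}$ everywhere, and $f_v\ge1$ outside a set of measure at most $j\kappa$, namely the witnesses of $v$. This gives (a), and also $\mu_v\le2\mu$ for all $j\le5L$.

The joint law of $v$ and $(z_i')$ is proportional to $\prod_l\mu(v_l)\prod_i\mu(z_i')\prod_{i,l}\omega(z_i',v_l)$. This gives (b). It also shows that $(z_i')$ has density $G^j/\mathbb EG^j$ with respect to $\mu^m$, where
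$$G=\sum_z\mu(z)\prod_i\omega(z_i',z).$$

Let $\mathcal K(j)$ be the relative entropy of this law with respect to $\mu^m$. By the tensorization of entropy (Han's inequality), $\mathcal K(j)$ is at most $m$ times the expected relative entropy, with respect to $\mu$, of the law of $z_1'$ given the others.

Put $k(z)=\prod_{i\ge2}\omega(z_i',z)$. Then $|k-1|\le\min\{1,\sum_{i\ge2}A(z_i',z)+2m\kappa\}$, and
$$G-\sum_z\mu(z)k(z)=\sum_z\mu(z)\{\omega(z_1',z)-1\}\{k(z)-1\}.$$
Both terms on the left are at least $1/2$. So the conditional density of $z_1'$ is proportional to $e^{\psi}$, where $|\psi|\le6j\kappa\le1$ and
$$|\psi(z')|\le Cj\Big\{\sum_{i\ge2}A_2(z',z_i')+m\kappa^2\Big\},\qquad A_2(z',z'')=\sum_z\mu(z)A(z',z)A(z'',z).$$
Its relative entropy is at most $C\sum_{z'}\mu(z')\psi(z')^2$.

Now $A_2\le\kappa$ and $\sum_{z''}\mu(z'')A_2(z',z'')\le\kappa^2$. Given $v$, the $z_i'$ are i.i.d. with density at most 2. Hence $\mathbb E\psi(z')^2\le Cj^2(m\kappa^3+m^2\kappa^4)$, and
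$$\mathcal K(j)\le Cm^2j^2\kappa^3\le C\gamma .$$

Finally, let $\Psi(j)=\log\mathbb E_{\mu^m}G^j$ for real $j>0$. Then $\mathcal K(j)=j\Psi'(j)-\Psi(j)$ is nondecreasing, and $(\Psi/j)'=\mathcal K/j^2$. Therefore
$$\log\mathbb E\Lambda^5=\Psi(5L)-5\Psi(L)=5L\int_L^{5L}\frac{\mathcal K(j)}{j^2}\,dj\le4\mathcal K(5L)\le C\gamma. \qquad ■$$

### Proof of Lemma 4

Fix $t$. Let $f=\dot Q_t/Q_t$, and let $W_1,W_2,\dots$ be i.i.d. from $Q_t$ given the path. Given the path, $f(W_i)$ has mean zero.

The score of $\mathbb EQ_t^m$ is $\sum_{i\le m}X_i$, where $X_i=\mathbb E[f(W_i)\mid W_1,\dots,W_m]$. Let $\mathcal J_m$ be its variance and let $\rho_m=\mathbb EX_1^2$. Both are nondecreasing in $m$. Jensen's inequality gives $\rho_{2n}\le\mathcal R_t$.

Write $W_{-i}$ for the first $m$ draws without $W_i$. Let $X_1'=\mathbb E[f(W_1)|W_{-2}]$ and $X_2'=\mathbb E[f(W_2)|W_{-1}]$. Since $\mathbb E[X_2|W_{-2}]=0$, we have $\mathbb EX_1'X_2=0$, and likewise $\mathbb EX_1X_2'=0$. Given the path and $W_3,\dots,W_m$, the variables $X_1'$ and $X_2'$ are i.i.d., so $\mathbb EX_1'X_2'\ge0$. Hence
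$$\mathbb EX_1X_2\le\mathbb E(X_1-X_1')(X_2-X_2')\le\rho_m-\rho_{m-1}.$$
It follows that $\mathcal J_m\le m\rho_m+m^2(\rho_m-\rho_{m-1})$. Averaging over $n<m\le2n$ gives $\mathcal J_n\le6n\rho_{2n}$. Now integrate $\|\partial_t\mathbb EQ_t^n\|_1\le\sqrt{\mathcal J_n}$ over $t$. ■

### Proof of Lemma 5

**Step 1: the endpoints.** The choice of $\tau$ gives $p/2\le R^*\le3p/2$. The entries of $R^*(\cdot|z)$ sum to one, since $\mathbb E_P[e|z]=0$. The definitions of $h_P^\circ$ and $\tilde h$ give $\mathbb E_{R^*}[u|z]=\delta\,\mathbb E_p[d|z]$.

The conditioning in the recipe removes mass at most $3q\gamma/2$. So $|\bar u|\le C\gamma$ and $\varsigma^2\ge b/4$. Consequently $R\le2p$, $\|R(\cdot|z)-R^*(\cdot|z)\|_1\le C\gamma$, $\mathbb E_R[u|z]=0$ and $\mathbb E_R[u^2|z]\ge b/8$. The law $P_1$ also satisfies the last two conditions, so $Q_1\in\mathcal N$.

At the other end, $Q_0=P_{0,v}$. Lemma 3(c) and Pinsker's inequality give $\|\mathbb EQ_0^n-\mathbb EP_0^n\|_1\le C\sqrt\gamma$. By Lemma 4, it remains to show that $n\mathcal R_t\le C\gamma/t$.

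**Step 2: the $\sigma$-field.** Fix $t\in(0,1)$. Given $(P,v)$, let $D$ consist of $2n$ draws from $P_{t,v}$. Select each position independently with probability $t\tau$. For each selected position, record a uniform index $l$, the point $v_l$, and a label. The label is drawn from $R(\cdot|v_l)$ if $v_l\in\mathcal Z_P$, and is blank otherwise.

Let $Y$ be this record and $K$ the number of selected positions, so $\mathbb EK\le C\sqrt n$. Overwriting the positions that have non-blank labels yields $2n$ draws from $Q_t$. We may therefore take $\mathcal F=\sigma(D,Y)$.

By Lemma 3(b), given $(P,\mathcal F)$ the unrecorded pool points are i.i.d. from a law $\pi$. This law is $\mu$ conditioned on having no witness in $D$, so $\pi\le2\mu$ and $\|\pi-\mu\|_1\le4n\kappa$.

Given $P$, the density of $D$ with respect to $P^{2n}$ is $\Lambda\prod_iP_t(x_i'|z_i')/P(x_i'|z_i')$. Each factor of the product has conditional fifth moment at most $1+C/n$. With Lemma 3(c), the density has fifth moment at most $C$. Hölder's inequality and Lemma 2(b) then give, under the present law,
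$$\mathbb E\sum_wp(w)\mathbf 1\{w\text{ exposed}\}\le Cn^{-8/15}. \tag{5}$$

Consider a reference law under which $P\sim\Pi$, $D\sim P^{2n}$, and $Y$ is generated independently of both, with pool points drawn from $\mu$ and labels uniform on $q+1$ symbols. The relative entropy of the law of $(P,D,Y)$ with respect to this reference is at most
$$C+\mathbb EK\cdot\log(2q+2)\le C\sqrt n .$$
This has two consequences.

First, $I(P;D,Y)\le C\sqrt n+2n\log q\le r$, so stability applies to $\mathcal F$.

Second, append further draws $S_j$ from $P$ under both laws, and then discard $P$. The chain rule gives
$$\sum_j\mathbb E\,\mathrm{KL}\big(\mathbb E[P|\mathcal F,S_j]\,\big\|\,p_{D+S_j}\big)\le C\sqrt n .$$
With $S=S_V$ and $\hat p=\mathbb E[P|\mathcal F,S]$, we obtain
$$\mathbb EH^2(\hat p,p_{D+S})\le C\sqrt n/T. \tag{6}$$

**Step 3: the derivative is small on average.** Write
$$\bar\nu=\mathbb E[\nu|\mathcal F],\qquad \bar P=\mathbb E[P_{t,v}|\mathcal F],\qquad \Delta=\mathbb E[\dot Q_t|\mathcal F]/\tau .$$
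Differentiating (2) gives
$$\frac{\dot Q_t}\tau=\nu-|\nu|P_{t,v}-\frac\delta\tau(1-t\tau|\nu|)\,e\,(h_P^\circ-\tilde h)\,\mu_v(z)P(x|z).$$
In particular, $|\Delta|\le\bar\nu+C\bar P$.

By Step 2 and Lemma 2(a), $\mathbb E(1-|\nu|)\le C\gamma$ and $\mathbb E\|\bar\nu-\mu R\|_1\le C\gamma$. By Lemma 3(a), $\|\mu_v-\mu\|_1=o(1)$. Up to an error of expected $L^1$ norm $C\gamma$, therefore,
$$\Delta=\mu R^*-\mathbb E\big[\mu(z)P(x|z)\{1+(\delta/\tau)e(h_P^\circ-\tilde h)\}\mid\mathcal F\big].$$
The right side is a bounded linear image of $\mathbb E\Gamma_P-\mathbb E[\Gamma_P|\mathcal F]$. Stability gives
$$\mathbb E\|\Delta\|_1\le C\gamma. \tag{7}$$

**Step 4: planted observations are plausible.** Let $P'$ be $P$ with all mass removed from the witnesses of the recorded pool points. Then $\|P-P'\|_1\le K\kappa$. Given $(P,\mathcal F)$, a fixed $z'$ is a witness of some unrecorded point with probability at most $2L\kappa\le1/2$. Lemma 3(a) and $P_t\ge P/2$ therefore give
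$$\bar P\ge\tfrac18\,\mathbb E[P'|\mathcal F].$$

The recorded points contribute to $\bar\nu$ a measure $\nu_0$ of mass at most $K/L$. Given $(P,\mathcal F)$, the unrecorded points contribute at most $4p(w)$ at $w$. They contribute only if $z\in\mathcal Z_P$, $p(x|z)\ge\gamma$, and $z$ has no witness in $D$. Such a $w$ is either exposed or satisfies $p(w)\le2\,\mathbb E[p_{D+S}(w)|P,\mathcal F]$. Thus
$$\bar\nu(w)\le\nu_0(w)+4p(w)\,\mathbb P(w\text{ exposed}\mid\mathcal F)+8\,\mathbb E[p_{D+S}(w)|\mathcal F].$$

Use $p_{D+S}\le2\hat p+2(\sqrt{p_{D+S}}-\sqrt{\hat p})^2$ and $\mathbb E[\hat p|\mathcal F]=\mathbb E[P|\mathcal F]\le8\bar P+\mathbb E[P-P'|\mathcal F]$. We obtain $\bar\nu\le128\bar P+\nu'$ for a nonnegative $\nu'$. By (5) and (6),
$$\mathbb E\|\nu'\|_1\le C\Big(\frac{\sqrt n}L+n^{-8/15}+\frac{\sqrt n}T+\sqrt n\,\kappa\Big)\le\frac{C\gamma}{\sqrt n}. \tag{8}$$

**Step 5: conclusion.** We have $\mathbb E[Q_t|\mathcal F]\ge\bar P/2+t\tau\bar\nu$. Consider the summand of $\mathcal R_t$ at $w$.

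- If $\bar\nu\le256\bar P$, then $|\Delta|\le C\bar P$, and the summand is at most $C\tau^2|\Delta|$.
- Otherwise $|\Delta|\le C\bar\nu$ and $\bar\nu\le2\nu'$, and the summand is at most $C\tau\nu'/t$.

Since $\tau\le C/\sqrt n$, (7) and (8) give $n\mathcal R_t\le C\gamma/t$. ■

### Proof of Lemma 6

Let $f(w)$ be bounded by $C$. Applying stability to the one-bit variable $\mathbf 1\{\mathbb E_Pf>\mathbb E_pf\}$ gives
$$\mathbb E_\Pi|\mathbb E_Pf-\mathbb E_pf|\le C\gamma^2. \tag{9}$$

Let $\mathcal L=\prod_{i\le n}\{1-\delta\tilde h(z_i)e(w_i)\}$. This is the likelihood ratio of $P_0^n$ to $P^n$ for every $P$. For $a>0$ we have $\varphi\le a\varphi\mathcal L+(1-a\mathcal L)_+$. Honesty and Lemma 5 give
$$\mathbb E_\Pi\mathbb E_P\varphi\le a(\alpha+C\sqrt\gamma)+\mathbb E_\Pi\mathbb E_P(1-a\mathcal L)_+ .$$

Put $\sigma_P^2=\mathbb E_P[\tilde h^2e^2]$ and $\sigma=\sigma_p$. A standardized sum of $n$ i.i.d. centered variables $X$ with unit variance is within Wasserstein distance $\mathbb E|X|^3/\sqrt n$ of the standard normal law (Goldstein 2010). With a Taylor expansion, this places the law of $\log\mathcal L$ within $C\delta$ of $N(-\sigma_P^2/2,\sigma_P^2)$. By (9), $\mathbb E_\Pi|\sigma_P-\sigma|\le C\gamma$.

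The map $y\mapsto(1-ae^y)_+$ is 1-Lipschitz. Take $a=e^{\sigma c_\alpha-\sigma^2/2}\le C$. For a standard normal $X$,
$$\mathbb E\big(1-ae^{\sigma X-\sigma^2/2}\big)_+=\Phi(\sigma-c_\alpha)-a\alpha .$$
Hence $\mathbb E_\Pi\mathbb E_P\varphi\le\Phi(\sigma-c_\alpha)+C\sqrt\gamma$.

Finally, $J_P(\tilde h)$ is linear in $P$, and $J_p(\tilde h)=\sigma^2+O(\delta)$. By (9), $\mathbb E_\Pi|U_P(\tilde h)-\Phi(\sigma-c_\alpha)|\le C\gamma$. ■

### Proof of Theorem 1

Take any prior with finite support, and take $O$ from Lemma 1. Let $h_O$ be the instrument $\tilde h$ of the posterior when that posterior is stable, and zero otherwise. By Lemma 6,
$$\mathbb E\,\mathbb E_P\varphi\le\mathbb E\,U_P(h_O)+C\sqrt\gamma .$$

Let $I=I(P;O)\le C\gamma^{-7}n^{4/3}\log n$. With probability at least $1-\gamma$, the law of $O$ given $P$ has relative entropy at most $I/\gamma$ with respect to the marginal law of $O$. For such $P$, consider the set
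$$\{o:\ U_P(h_o)\ge\mathbb E[U_P(h_O)|P]-\gamma\}.$$
It has probability at least $\gamma$ given $P$. By the data processing inequality, its marginal probability is at least $\exp\{-(I/\gamma+1)/\gamma\}$.

Form $\mathcal H$ from the zero instrument and $\lceil\gamma^{-1}\exp\{(I/\gamma+1)/\gamma\}\rceil$ independent copies of $h_O$. It meets that set with probability at least $1-\gamma$. Thus
$$\mathbb E\,\mathbb E_P\varphi\le\mathbb E\max_{h\in\mathcal H}U_P(h)+C\sqrt\gamma,\qquad \log|\mathcal H|\le C\gamma^{-9}n^{4/3}\log n .$$

This holds for every finitely supported prior. The set $\mathcal M(\mu)$ is compact. The functions $\mathbb E_P\varphi$ and $\max_{h\in\mathcal H}U_P(h)$ are equicontinuous in $P$ over all dictionaries bounded by $2B/b$. The minimax theorem, applied on a fine finite net of $\mathcal M(\mu)$, gives one law for $\mathcal H$ under which the inequality holds at every $P$, with a larger $C$. Choose $\gamma$ so that $C\sqrt\gamma\le\varepsilon/2$.

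Let $\hat J$ be the sample analog of $J_P$. Its summands are bounded, so Hoeffding's inequality gives
$$\mathbb E\max_{h\in\mathcal H}|\hat J(h)-J_P(h)|\le C\sqrt{\log(2|\mathcal H|)/N}.$$
This is an arbitrarily small multiple of $\varepsilon^2$ when $C_\varepsilon$ is large. The function $U_P$ is $\frac12$-Hölder in $J_P$, so (3) follows.

For (4), the range of $J_P$ is bounded, so $J_P(h_P^*)-J_P(\hat h)_+\le C\{U_P^*-U_P(\hat h)\}$. Since $0\in\mathcal H$, the negative part of $J_P(\hat h)$ has mean at most $\varepsilon$. Combine these bounds with (1) and (3). ■

### Proof of Theorem 2

**(a)** Choose $k_n\to\infty$ with $k_n^3=o(n^2/M^{3/2})$, and put $\chi_0=k_n\sqrt M/n$. Let $X$ count the pairs $i<j$ with $z_i=z_j$. Reject when all three of the following hold.

1. No category contains both signs of $s$.
2. $X\le(1+\chi_0)\binom n2/M$.
3. $n^{-1/2}\sum_iy_i\operatorname{sgn}s_i>c_\alpha$.

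*Power.* Under $P_\beta$, condition 1 always holds. We have $\mathrm{Var}\,X\le\binom n2/M$, so condition 2 fails with probability $O(k_n^{-2})$. The summands in condition 3 are $\pm1$ with mean $\theta_1$. The power therefore tends to $\Phi(\vartheta-c_\alpha)$.

*Level.* Let $Q$ satisfy $\mathbb E_Q[y|z]=0$. Write $\pi$ for its marginal and $\chi=M\sum_z(\pi_z-1/M)^2$. Then $\mathbb EX=\binom n2(1+\chi)/M$ and
$$\mathrm{Var}\,X\le n^2\frac{1+\chi}M+n^3\sum_z\pi_z\Big(\pi_z-\frac1M\Big)^2\le n^2\frac{1+\chi}M+n^3\Big(\frac1M+\sqrt{\frac\chi M}\Big)\frac\chi M .$$
If $\chi\ge2\chi_0$, Chebyshev's inequality bounds the probability of condition 2 by a constant times
$$\frac{M(1+\chi)}{n^2\chi^2}+\frac1{n\chi}+\frac{\sqrt M}{n\sqrt\chi},$$
which is $o(1)$ uniformly. So assume $\chi<2\chi_0$. Then at most $8\chi_0M$ categories are *light*, meaning that $\pi_z<1/(2M)$.

Let $a_z$ be the $Q$-probability of observing category $z$ with its less likely sign. The more likely sign is a function of $z$, and so is uncorrelated with $y$. Hence $|\mathbb E_Q[y\operatorname{sgn}s]|\le2\sum_za_z$. If $\sum_za_z\le1/(k_n\sqrt n)$, the Berry–Esseen theorem shows that condition 3 has probability at most $\alpha+o(1)$.

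Otherwise we show that condition 1 fails with probability tending to one. It suffices to show this for a sample of Poisson$(n/2)$ size, which exceeds $n$ with vanishing probability. In category $z$ the two signs have independent Poisson counts, with means $\lambda_z=na_z/2$ and $\lambda_z'\ge\max(\lambda_z,n\pi_z/4)$. The probability that not both appear is
$$1-(1-e^{-\lambda_z})(1-e^{-\lambda_z'})\le\exp\{-\lambda_z\min(1,\lambda_z')/4\}.$$
For $\lambda_z\le1$ this follows from $1-e^{-y}\ge\min(y,1)/2$. For $\lambda_z>1$ it follows from $2e^{-\lambda_z}\le e^{-\lambda_z/4}$.

We have $\sum_z\lambda_z\ge\sqrt n/(2k_n)$. If half of this sum lies on categories that are not light, then
$$\sum_z\lambda_z\min(1,\lambda_z')\ge\frac{n^{3/2}}{32k_nM}\to\infty .$$
If half lies on light categories, split them according to whether $\lambda_z>1$. The Cauchy–Schwarz inequality gives, for an absolute constant $c>0$,
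$$\sum_z\min(\lambda_z,\lambda_z^2)\ge c\min\Big\{\frac{\sqrt n}{k_n},\ \frac{n}{k_n^2\chi_0M}\Big\}=c\min\Big\{\frac{\sqrt n}{k_n},\ \frac{n^2}{k_n^3M^{3/2}}\Big\}\to\infty .$$
The size is therefore at most $\alpha+o(1)$, uniformly over $Q$. Multiplying the test by a factor tending to one makes it honest.

**(b)** Given the training data, the signs $\beta_z$ of unseen categories are independent and fair. The seen categories have total mass at most $N/M$. This gives the second inequality at once.

For the first, the variance ratio equals $\langle\hat h,\beta\rangle^2/\|\hat h\|^2$ in $L^2(\mu)$, and is read as zero if $\hat h=0$. In conditional expectation, the seen categories contribute at most $N/M$ by the Cauchy–Schwarz inequality. The unseen categories contribute at most $1/M$, and the cross term vanishes.

**(c)** Drop condition 2, and choose $k_n\to\infty$ with $k_n=o(n^{3/2}/M)$. No category is light, so the remaining argument of (a) applies. ■
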